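# Shuffle Before You Stream: Optimal One-Pass Learning of Enclosing Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting the smallest ball around a data set is a basic task in one-class learning, and large data sets call for doing it in one pass. For adversarial orders, the best approximation ratio achievable in small memory was recently shown to be $2/\sqrt e\approx1.2131$. Training data is usually i.i.d. or shuffled, and the question of the best ratio in this setting dates from 2009. We show that the answer is $(1+\sqrt2)/2\approx1.2071$ for every sufficiently small constant failure probability $\delta$. We then determine the memory needed between these two ratios, up to logarithmic factors and the size of an example. It is polynomial in $1/\delta$, with an exponent that drops at each of an infinite sequence of explicit thresholds. If only the center is required, the optimal ratio falls to $1.0940\ldots$. All upper bounds come from one Passive-Aggressive method with a slack variable, and the lower bounds hold for arbitrary randomized algorithms on i.i.d. data.

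## 1 Introduction

The minimum enclosing ball underlies support vector data description [15], core vector machines [16] and 1-center clustering. Its objective is a maximum of losses, so one forgotten example can change the answer. This makes it hard to fit in a single pass. A line of work [18, 1, 5] has narrowed down the best one-pass approximation ratio in high dimension, and Giliberti, Hajiaghayi and Monemizadeh [11] recently proved that it is $2/\sqrt e$.

That threshold concerns an adversary who chooses the order of the examples. In learning, the order is typically random. Rai, Daumé and Venkatasubramanian [14] observed that random order does not take their single-ball method below $(1+\sqrt2)/2$, and left open what methods that keep several balls can do in this model. To our knowledge, no ratio below $2/\sqrt e$ was known for random order, and no lower bound was known for general algorithms.

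Here we resolve this question. Our contributions are as follows.

**The optimal ratio.** For every sufficiently small constant failure probability, the ratio $(1+\sqrt2)/2+\varepsilon$ is achievable by storing $\mathrm{poly}(1/\varepsilon)$ examples. Every ratio below $(1+\sqrt2)/2$ needs memory linear in the number $n$ of examples.

**The cost of confidence.** Let
$$\rho_k:=\left(1-\tfrac1k\right)^{(k-1)/2}+\left(1-\tfrac1k\right)^{k/2},\qquad k\ge2. \tag{1}$$
These numbers increase from $\rho_2=(1+\sqrt2)/2$ to $2/\sqrt e$. For a ratio strictly between $\rho_k$ and $\rho_{k+1}$ and failure probability $\delta$, the optimal memory is $\min\{n^{1/k},\delta^{-1/(k-1)}\}$, up to logarithmic factors and the size of an example.

**Estimating is cheaper than enclosing.** If only the radius is required, the thresholds are the same, but the optimal memory is $\min\{n^{1/k},\delta^{-2/(k(k-1))}\}$.

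**Minimizing the max loss.** If only the center is required, the optimal ratio is the number $\rho_c=1.0940\ldots$ in $(1,2)$ defined by
$$\frac{\rho_c-1}{\rho_c^2}=\max_{R>0}\left(R-\frac1R\right)\left(\sqrt2-R\right). \tag{2}$$
This cuts the excess over the optimal radius from the $21.3\%$ guaranteed by [11] to $9.4\%$.

## 2 Related work

**Setup and notation.** The data is a multiset $P$ of $n$ points in $\mathbb R^d$, presented in a uniformly random order $x_1,\dots,x_n$. Copies of a point count as distinct examples, and $n$ is known. We write $\ell_x(w):=\|w-x\|^2$. The radius of the smallest ball containing a set $Q$ is $r(Q)$, and $r^\star:=r(P)$. For a ratio $\rho\ge1$ we consider three tasks.

- `Ball`: output a ball that contains $P$ and has radius at most $\rho r^\star$.
- `Radius`: output a number in $[r^\star,\rho r^\star]$.
- `Center`: output a point $c$ with $\max_{x\in P}\|x-c\|\le\rho r^\star$.

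An algorithm that succeeds with probability $1-\delta$ on every shuffled multiset also does so on every i.i.d. sample. We prove the upper bounds for shuffled data and the lower bounds for i.i.d. data, so both hold in both models.

**Passive-Aggressive methods.** `PA` methods [8] ignore the examples that the model already fits, and make a minimal correction on the others. The original paper includes a one-class version. Gower et al. [12] carry one slack variable across `PA` steps for the max loss and identify these steps with Polyak steps. We also carry such a slack variable, and keep ours below the optimal value. Our basic step coincides with the Frank–Wolfe step for enclosing balls [17] and with optimal averaging of quadratic lower bounds [9].

**Adversarial order.** Zarrabi-Zadeh and Chan [18] obtained the ratio $3/2$ with one stored ball. Agarwal and Sharathkumar [1] covered the stream by a growing sequence of balls. They also proved a lower bound of $(1+\sqrt2)/2$ by hiding one point among nearly orthogonal ones. Chan and Pathak [5] showed that this algorithm has ratio $1.22$, and its memory was reduced in [13]. The threshold $2/\sqrt e$ of [11] comes from a sharp inequality for the enclosing balls of nested sets. Our Lemmas 3.3 and 3.4 give the corresponding constant for $k$ balls. We prove them from scratch, and their limiting constant is due to [11].

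**Random order.** We use several classical sampling ideas. These are keeping a hypothesis that survives a long run of examples [2], storing the violators of a solution fitted to a sample [6], and counting the examples whose removal matters [10, 4]. Our lower bound chains several hidden-index problems, as in [7]. The new difficulty is that the adversary can no longer schedule the hidden points. The exponents of $\delta$ measure how often a random order does so by chance.

## 3 Variational perspective of enclosing balls

We first describe the summaries that our method maintains, and how much is lost by using them.

### 3.1 Pairs of a center and a slack

A *pair* is $z=(w,s)$ with $w\in\mathbb R^d$ and $s\ge0$. Given an accuracy $\varepsilon\in(0,1/10]$, let
$$q_z(u):=s+\|u-w\|^2,\qquad B(z):=\{x:\ \ell_x(w)\le(1+\varepsilon)s\}.$$
We identify an example $x$ with the pair $(x,0)$, so that $q_x=\ell_x$. For a finite nonempty family $Z$ of pairs, let
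$$\operatorname{fit}(Z):=\operatorname*{argmin}_{w,\,s}\ s\quad\text{s.t.}\quad q_z(w)\le s\ \text{ for all }z\in Z. \tag{3}$$
In particular, $\operatorname{fit}(P)$ consists of the optimal center and $(r^\star)^2$.

**Lemma 3.1.** Let $(w,s)=\operatorname{fit}(Z)$, and let $w_z$ denote the center of $z$. There is a probability vector $\mu$, supported on the tight constraints, with $w=\sum_z\mu_zw_z$ and
$$q_{(w,s)}=\sum_z\mu_zq_z\le\max_{z\in Z}q_z .$$

*Proof.* The optimality condition for minimizing $\max_zq_z$ gives $\mu$. The two quadratics in the equality have the same Hessian, minimizer and minimum value. ∎

It follows that every pair $z=(w,s)$ built from examples by repeated use of (3) satisfies $q_z\le\max_{x\in P}\ell_x$. Hence $s\le(r^\star)^2$.

### 3.2 A Passive-Aggressive step

Fitting one pair and one violating example gives a Polyak step whose target is the slack.

**Lemma 3.2.** Let $\ell:=\ell_x(w)>0$ and $\ell\ge s$. Then $\operatorname{fit}(\{(w,s),x\})$ is
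$$w'=w-\frac{\ell-s}{\|\nabla\ell_x(w)\|^2}\nabla\ell_x(w),\qquad s'=s+\frac{(\ell-s)^2}{4\ell}=\frac{(\ell+s)^2}{4\ell}. \tag{4}$$

*Proof.* Let $\alpha=(\ell-s)/(2\ell)$. The average $(1-\alpha)q_{(w,s)}+\alpha\ell_x$ is minimized at $w+\alpha(x-w)=w'$, where both functions equal $s'$. ∎

In particular, if $x\notin B(z)$, then fitting any family that contains $z$ and $x$ gives a slack of at least $(1+\varepsilon^2/5)s$.

### 3.3 Chains of balls

Suppose that each pair in a sequence is fitted to a family containing all earlier pairs. Then any two of them satisfy $\|w_i-w_j\|^2\le|s_i-s_j|$. The numbers (1) are the cost of enclosing such a chain.

**Lemma 3.3.** Let $k\ge2$ and $l\le k$. Consider balls with centers $w_1,\dots,w_l$ and radii $r_1\le\dots\le r_l$ such that $\|w_i-w_j\|^2\le|r_i^2-r_j^2|$ for all $i,j$. Their union lies in a ball of radius $\rho_kr_l$.

The extremal configuration will drive our lower bounds.

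**Lemma 3.4.** For $k\ge2$ there are $p_1,\dots,p_k,v\in\mathbb R^{k-1}$ such that $r(\{p_1,\dots,p_k\})=\rho_k$ and
$$\sum_{i<j}(p_{ji}-v_i)^2+\sum_{i\ge j}(p_{ji}^2+v_i^2)=1\qquad\text{for }j=1,\dots,k. \tag{5}$$

Proofs not given in the text are in the appendix.

## 4 Staging the steps

By Lemma 3.3, we can go below $2/\sqrt e$ if we cover the data with a short chain. Random order makes this possible. A pair trained on $t$ examples misses roughly $M$ of the next $Mt$, and we can store those.

### 4.1 The `SPA` method

The Staged Passive-Aggressive method (`SPA`) has an integer parameter $J\ge1$ and a real parameter $M\ge2$. Let
$$K=\lceil7/\varepsilon^2\rceil,\qquad m=\left\lceil4KM\ln\frac{2J(K+1)}{\delta}\right\rceil,$$
$$t_j=\lfloor nM^{-j}\rfloor,\qquad g_j=\lfloor t_j/(2K)\rfloor,\qquad h_j=t_j-Kg_j .$$
The *segments* $I_j=\{t_j+1,\dots,t_{j-1}\}$ are numbered backwards from the end of the stream. Let $J'$ be the number of $j\in\{1,\dots,J\}$ with $t_j\ge2K$.

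The method stores $x_1$. If $J'<J$, it stores all of the first $t_{J'}<2KM$ examples. If $J'=0$ this is the whole stream, and it solves the problem exactly. Otherwise it runs the following stage for $j=J',\dots,1$.

1. **Set the scale.** Let $y_j$ be the example farthest from $x_1$ among the first $h_j$, taking the earliest in case of ties. It is found by a running maximum. Store $y_j$, let $\Delta_j=\|y_j-x_1\|$, and set $z=\operatorname{fit}(\{x_1,y_j,z_{j+1},\dots,z_{J'}\})$.

2. **Train.** Split the positions $h_j+1,\dots,t_j$ into $K$ blocks of length $g_j$. When an example $x$ has $\|x-x_1\|\le\Delta_j$ and $x\notin B(z)$, store it and update
$$z\leftarrow\operatorname{fit}(\{z,x,z_{j+1},\dots,z_{J'}\}).$$
At the end of the first block with no update, stop training and set $z_j=(w_j,s_j):=z$.

3. **Filter.** Store every example of $I_j$ that lies outside $B(z_j)$. Abort if there are $2m$ of them.

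Since $h_j\ge t_j/2\ge t_{j+1}$, the earlier pairs are ready when stage $j$ needs them. Stage $j$ trains while stage $j+1$ filters, so one pass suffices. At the end, with $S$ the multiset of stored examples, the method computes
$$z_0=(w_0,s_0):=\operatorname{fit}(S\cup\{z_1,\dots,z_{J'}\}).$$
Only inner products are used, so `SPA` also applies to kernels.

### 4.2 Producing the output

For `Ball`, the method outputs the smallest ball containing $B(z_0),\dots,B(z_{J'})$. For `Radius`, with target ratio $\rho_k+2\varepsilon$, it outputs $(\rho_k+2\varepsilon)\sqrt{s_0}$.

For `Center` we will have $J'=1$, and the output must balance two risks. The stored examples pull it towards $w_0$, while a discarded example could be anywhere in $B(z_1)$. We therefore move as close to $w_1$ as the stored examples allow.

**Lemma 4.1.** Let $\hat s>0$ and let $Q$ be finite. Suppose that $s_1+\|w_0-w_1\|^2\le\hat s$ and that $\ell_x(w_0)\le\hat s$ for all $x\in Q$. Let
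$$c=\operatorname*{argmin}_u\|u-w_1\|^2\quad\text{s.t.}\quad\ell_x(u)\le\rho_c^2\hat s\ \text{ for all }x\in Q. \tag{6}$$
Then every $p$ with $\|p-w_1\|^2\le s_1$ satisfies $\|p-c\|\le\rho_c\max\{\sqrt{\hat s},\,r(Q\cup\{p\})\}$.

If $s_0=0$, the method outputs $w_1$. Otherwise it rounds $s_0$ up to an integer power $\hat s$ of $1+\varepsilon$ and starts from $Q=\emptyset$. It computes $c$ by (6), adds to $Q$ the lexicographically first $x\in S$ with $\ell_x(c)>(1+\varepsilon)\rho_c^2\hat s$, and repeats. When there is no such $x$, it outputs $c$.

## 5 Guarantees of `SPA`

For $k\ge2$ let
$$N_k^{\rm ball}:=\min\{n^{1/k},\delta^{-1/(k-1)}\},\qquad N_k^{\rm rad}:=\min\{n^{1/k},\delta^{-2/(k(k-1))}\}.$$

**Theorem 5.1.** Let $k\ge2$, $\varepsilon\in(0,1/10]$ and $\delta\in(0,1/2]$. For each task below there are parameters $J,M$ with which `SPA` succeeds with probability at least $1-\delta$ on every shuffled multiset of $n$ points, in every dimension. It stores
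$$O\left(k^2\varepsilon^{-4}N\log\frac{k}{\varepsilon\delta}\right)$$
examples, where the ratio and $N$ are as follows.

| Task | Ratio | $N$ |
|---|---|---|
| `Ball` | $\rho_k+2\varepsilon$ | $N_k^{\rm ball}$ |
| `Radius` | $\rho_k+2\varepsilon$ | $N_k^{\rm rad}$ |
| `Center` (with $k=2$) | $\rho_c+2\varepsilon$ | $N_2^{\rm ball}$ |

The two exponents of $\delta$ come from different risks. With $k$ balls, the method leaves the first $M^{-(k-1)}$ fraction of the stream unprotected, and one important example there can spoil an enclosing ball. To spoil a radius estimate, important examples must land in $k$ different segments. This has probability of order $M^{-1}M^{-2}\cdots M^{-(k-1)}$.

## 6 Optimality of `SPA`

We now allow any algorithm that keeps $H\ge1$ bits between examples. Its transitions may depend arbitrarily on the current example, the time and a free random string. Let $N_1^{\rm ball}=N_1^{\rm rad}:=n$.

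**Theorem 6.1.** Let $k\ge1$ and $1\le\rho<\rho_{k+1}$. There are constants $c_k>0$ and $C=C(k,\rho)$ such that the following holds for $n\ge2$, $d\ge C\log n$ and $0<\delta\le10^{-4}$. Suppose that a one-pass algorithm achieves ratio $\rho$ with probability at least $1-\delta$ on $n$ i.i.d. examples from every finitely supported distribution on $\mathbb R^d$. Then
$$H\ge c_kN_k^{\rm ball}\ \text{ for }\texttt{Ball},\qquad H\ge c_kN_k^{\rm rad}\ \text{ for }\texttt{Radius}.$$
For `Center` with $1\le\rho<\rho_c$, the same hypotheses give $H\ge c_1n$.

The state of `SPA` can be recomputed from its stored examples, their positions and the time. In the hard instances, an example and its position take $O(\log n)$ bits. Thus, for fixed $\rho\in(\rho_k,\rho_{k+1})$, the two theorems match on these instances within a factor $O(\log n\log(1/\delta))$. The case $k=1$ of Theorem 6.1 shows that the ratios $(1+\sqrt2)/2$ and $\rho_c$ cannot be improved in sublinear memory.

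## 7 Conclusion

We determined the optimal one-pass ratios for enclosing balls on shuffled and i.i.d. data. They are $(1+\sqrt2)/2$ for the ball or its radius, and $\rho_c\approx1.0940$ for the center. For the first two tasks we also found how memory depends on confidence, with the adversarial threshold $2/\sqrt e$ as the limiting case. Our results do not determine the memory at ratios exactly equal to a threshold, or the best ratio for `Center` in adversarial order.

## A Auxiliary lemmas

**Lemma A.1.** The sequence $\rho_k$ increases strictly to $2/\sqrt e$.

*Proof.* Let $y=\frac14\ln\frac k{k-1}$, so that $2k-1=\coth2y$. Then $\ln(\rho_k/2)=\ln\cosh y-y\coth2y$. This has derivative $(2y-\sinh2y)/\sinh^22y<0$ in $y$, and it tends to $-1/2$ as $y\to0$. ∎

**Lemma A.2.** For $\kappa\in[0,1]$ let $\tau^2=1-\kappa^2$, $D=\sqrt2+\kappa$ and $R=(D^2+\tau^2)/(2D)$. The inequality
$$D\le\rho R+\sqrt{\rho^2-\tau^2} \tag{7}$$
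holds for every $\kappa$ when $\rho=\rho_c$. There is a $\kappa$ for which it fails for every $\rho\in[1,\rho_c)$.

*Proof.* We have $R=\sqrt2-1/(2D)$, which ranges over $[3/\sqrt8,(1+\sqrt2)/2]$. For $\rho\le\rho_c$ this gives $\rho R<\sqrt2\le D$. So (7) is equivalent to $(D-\rho R)^2\le\rho^2-\tau^2$. Using $D^2+\tau^2=2RD$, this becomes
$$\frac{\rho-1}{\rho^2}\ge\frac{R^2-1}{2RD}=\left(R-\frac1R\right)(\sqrt2-R).$$
The left side increases on $[1,2]$. The right side is concave in $R>0$. Its maximizer solves $\sqrt2R^3=R^2+1$, so it is $R\approx1.199$ and lies in the range above. Both claims follow from (2). ∎

**Lemma A.3 (Leaving one out).** Let $(w,s)=\operatorname{fit}(Z)$. For all but at most $4/\varepsilon$ of the examples $x\in Z$, the pair $z'=(w',s')=\operatorname{fit}(Z\setminus\{x\})$ satisfies $x\in B(z')$ and $s'\le s\le(1+\varepsilon)s'$.

*Proof.* Take $\mu$ from Lemma 3.1. At most $4/\varepsilon$ examples have $\mu_x>\varepsilon/4$. Take any other $x$ and let $\gamma=\mu_x/(1-\mu_x)$. Averaging the remaining tight constraints gives
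$$\sum_{z\ne x}\frac{\mu_z\,q_z(u)}{1-\mu_x}=s+\|u-w\|^2+2\gamma\langle u-w,x-w\rangle\ge(1-\gamma^2)s,$$
because $\|x-w\|^2\le s$. Thus $s'\ge(1-\gamma^2)s$. Lemma 3.1 also gives $q_{z'}(w)\le s$, so $\|w-w'\|^2\le s-s'\le\gamma^2s$. Both $s$ and $\|x-w'\|^2$ are therefore at most
$$(1+\gamma)^2s\le\frac{1+\gamma}{1-\gamma}s'=\frac{s'}{1-2\mu_x}\le(1+\varepsilon)s'.\qquad∎$$

**Lemma A.4 (Hidden index).** Let $\xi^1,\dots,\xi^N$ be i.i.d., and let $Y$ take at most $2^H$ values. Let $L$ be a uniform index and $\xi'$ a copy of $\xi^1$, both independent of everything else. The total variation distance between the laws of $(Y,\xi^L)$ and $(Y,\xi')$ is at most $\sqrt{H/N}$.

*Proof.* Independence gives $\sum_lI(Y;\xi^l)\le H\ln2$. By convexity and Pinsker's inequality, the distance is at most $\frac1N\sum_l\sqrt{I(Y;\xi^l)/2}\le\sqrt{H/N}$. ∎

## B Missing proofs of lemmas

### B.1 Proof of Lemma 3.3

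We may assume $r_1>0$, by adding a constant to every $r_j^2$ and letting it tend to zero. Let $o$ minimize $\max_j(\|o-w_j\|+r_j)$, and rescale so that the minimum is $1$. We must show that $r_l\ge1/\rho_k$, so assume $r_l<1$.

Optimality gives $o=\sum_j\mu_jw_j$ for a probability vector $\mu$ with $\|o-w_j\|=1-r_j$ on its support. Delete the balls outside the support, which does not increase $l$ or $r_l$. Let $\nu_j=\sum_{i>j}\mu_i$, so that $\nu_0=1$ and $\nu_l=0$. Writing the variance of the centers in two ways,
$$\sum_j\mu_j(1-r_j)^2=\sum_{i<j}\mu_i\mu_j\|w_i-w_j\|^2\le\sum_j\mu_jr_j^2(1-\nu_{j-1}-\nu_j).$$
Put $a_j=r_j\nu_{j-1}$ and $b_j=r_j\nu_j$. Then $\mu_jr_j=a_j-b_j$ and $b_l=0$, so the inequality rearranges to
$$\sum_{j\le l}(1-a_j)^2\le\sum_{j<l}(1-b_j)^2. \tag{8}$$
Also $r_l=\prod_{j\le l}a_j/\prod_{j<l}b_j$, and $0<b_j\le\min\{a_j,a_{j+1}\}$ for $j<l$.

For $\beta\in(0,1/2]$ let
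$$\psi_\beta(x)=\ln x+\frac{(1-x)^2}{2\beta(1-\beta)},\qquad\text{so that}\qquad\psi_\beta'(x)=\frac{(x-\beta)(x-1+\beta)}{\beta(1-\beta)x}.$$
This function decreases on $[\beta,1-\beta]$ and increases elsewhere. Let $a^*=a_{j^*}$ be the largest $a_j$. Set $a_j'=a_j$ for $j<j^*$, and $a_j'=a_{j+1}$ for $j^*\le j<l$. Then $b_j\le a_j'\le a^*$, and (8) gives
$$\ln r_l\ge\psi_\beta(a^*)+\sum_{j<l}\left[\psi_\beta(a_j')-\psi_\beta(b_j)\right]. \tag{9}$$
Let $\lambda=\sqrt{1-1/k}$ and $\theta=\lambda/(1+\lambda)$. Since $k\theta^2=(k-1)(1-\theta)^2$,
$$k\psi_\theta(1-\theta)-(k-1)\psi_\theta(\theta)=\ln\frac{(1-\theta)^k}{\theta^{k-1}}=-\ln\rho_k. \tag{10}$$

**Case $a^*\ge\theta$.** Take $\beta=\theta$. Then $\psi_\theta(a^*)\ge\psi_\theta(1-\theta)$. Each of the at most $k-1$ brackets in (9) is at least the negative number $\psi_\theta(1-\theta)-\psi_\theta(\theta)$. The claim follows from (10).

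**Case $a^*<\theta$.** Take $\beta=a^*$. Every bracket is now nonnegative, so $\ln r_l\ge\ln a^*+(1-a^*)/(2a^*)$. This expression decreases in $a^*\in(0,1/2]$. Hence $\ln r_l\ge\psi_\theta(\theta)\ge\psi_\theta(1-\theta)\ge-\ln\rho_k$, where the last step uses (10). ∎

### B.2 Proof of Lemma 3.4

Let $\lambda=\sqrt{1-1/k}$, $r_j=\lambda^{k-j}$ and $R=\rho_k=\lambda^{k-1}+\lambda^k$. Define
$$v_i=\sqrt{r_{i+1}^2-r_i^2},\qquad W_j=(v_1,\dots,v_{j-1},0,\dots,0),\qquad o=(\lambda^iv_i)_{i<k}.$$
Since $1>\lambda>\dots>\lambda^{k-1}>0$, the point $o$ is a convex combination of the $W_j$. We have
$$\|o-W_1\|^2=(k-1)\lambda^{2k-2}(1-\lambda^2)=\lambda^{2k}=(R-r_1)^2.$$
Using $\lambda^j=R/(r_j+r_{j+1})$,
$$\|o-W_{j+1}\|^2-\|o-W_j\|^2=(1-2\lambda^j)v_j^2=(R-r_{j+1})^2-(R-r_j)^2.$$
Thus $\|o-W_j\|=R-r_j>0$ for every $j$.

Let $p_j=o+\frac R{R-r_j}(W_j-o)$. These points are at distance $R$ from $o$ and have $o$ in their convex hull, so their enclosing radius is $R$. The left side of (5) equals $\|p_j-W_j\|^2+\sum_{i\ge j}v_i^2=r_j^2+(1-r_j^2)=1$. ∎

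### B.3 Proof of Lemma 4.1

Normalize so that $w_1=0$ and $\hat s=1$, and write $\rho=\rho_c$. If $c=0$, then $\|p-c\|\le1$ and we are done.

Otherwise we use the KKT conditions for (6), which apply because $w_0$ is strictly feasible. They give a distribution on the tight points of $Q$ whose mean $\bar x$ has $c$ on the segment from $0$ to $\bar x$. Let $\tau^2$ be its variance, so that the average of its losses is $q_{(\bar x,\tau^2)}$. This average equals $\rho^2$ at $c$ and is at most $1$ at $w_0$. Hence $\tau\le1$, and we can define
$$a:=\|\bar x\|,\qquad\gamma:=\sqrt{\rho^2-\tau^2}=\|\bar x-c\|,\qquad\kappa:=\sqrt{1-\tau^2}\ge\|\bar x-w_0\|.$$
Since $a\ge\gamma>\kappa$, we have
$$\|p\|^2\le1-\|w_0\|^2\le1-(a-\kappa)^2=\tau^2+2a\kappa-a^2. \tag{11}$$
In particular $\|p-\bar x\|\le\|p\|+(a-\kappa)+\kappa\le\sqrt2+\kappa$.

Let $D=\max\{\|p-\bar x\|,1+\kappa\}$ and $R=(D^2+\tau^2)/(2D)$. If $D=1+\kappa$, then $R=1$. Otherwise Lemma 3.2, applied to $(\bar x,\tau^2)$ and $p$, gives $R\le r(Q\cup\{p\})$. It therefore suffices to prove that $\|p-c\|\le\rho R$.

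Since $c=(1-\gamma/a)\bar x$, inequality (11) and the AM–GM inequality give
$$\begin{aligned}\|p-c\|^2&=\frac\gamma a\|p\|^2+\left(1-\frac\gamma a\right)\|p-\bar x\|^2-\gamma(a-\gamma)\\&\le D^2+\gamma^2+2\gamma\kappa-\gamma\left(\frac{D^2-\tau^2}a+2a\right)\\&\le D^2+\gamma^2+2\gamma\kappa-2\gamma\sqrt{2(D^2-\tau^2)}.\end{aligned}$$
So we need $f\le0$ on the interval $[(1+\kappa)^2,(\sqrt2+\kappa)^2]$, where
$$f(y)=y+\gamma^2+2\gamma\kappa-2\gamma\sqrt{2(y-\tau^2)}-\rho^2\frac{(y+\tau^2)^2}{4y}.$$
We show that $f$ is convex and check both endpoints.

**Convexity.** We have $\tau^2(y-\tau^2)\le y^2/4$, $\tau\le1$ and $\gamma\ge\sqrt{\rho^2-1}>0.4$. So, for $y>\tau^2$,
$$(y-\tau^2)^{3/2}f''(y)=\frac\gamma{\sqrt2}-\frac{\rho^2\tau^4(y-\tau^2)^{3/2}}{2y^3}\ge\frac\gamma{\sqrt2}-\frac{\rho^2}{16}>0.$$

**Right endpoint.** For $D=\sqrt2+\kappa$ we have $\sqrt{2(D^2-\tau^2)}=D+\kappa$. Thus $f(D^2)=(D-\gamma)^2-\rho^2R^2$. This is nonpositive by Lemma A.2, since $D>\gamma$.

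**Left endpoint.** Let $\zeta=\sqrt{\kappa/(1+\kappa)}$. Substitution gives
$$f((1+\kappa)^2)=2(1+\kappa)\left[\kappa-\gamma\zeta(2-\zeta)\right].$$
This vanishes for $\kappa=0$. For $\kappa>0$, use $\gamma^2=\rho^2-1+\kappa^2$ and $\kappa=\zeta^2/(1-\zeta^2)$ to see that it is nonpositive exactly when
$$\rho^2-1\ge\left(\frac\zeta{1+\zeta}\right)^2\frac{1+2\zeta-\zeta^2}{(2-\zeta)^2}.$$
The right side increases in $\zeta\in[0,1]$, so it suffices to check $\kappa=1$. There the condition reads $\rho\ge1/(\sqrt2-\frac12)=2(1+\sqrt2)/(3+\sqrt2)$, which is (7) at $\kappa=1$. ∎

## C Approximation theory of `SPA`

Throughout this section we analyse the method with aborting disabled. We bound the probability of an abort separately.

### C.1 Properties of `SPA`

**Lemma C.1 (Few updates).** Every stage makes fewer than $K$ updates, so $z_j$ is well defined. Any $k\ge2$ or fewer of the balls $B(z_0),\dots,B(z_{J'})$ lie in a ball of radius $(\rho_k+\varepsilon/2)\sqrt{s_0}$. Moreover $\sqrt{s_0}\le r^\star$.

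*Proof.* We have $\Delta_i\le\Delta_j$ for $i>j$. By Lemma 3.1 and induction, every pair $z$ of stage $j$ satisfies $q_z(x_1)\le\Delta_j^2$, so its slack is at most $\Delta_j^2$. If $\Delta_j=0$, then $z=(x_1,0)$ and there are no updates. Otherwise the initial slack is at least $\Delta_j^2/4$. By Lemma 3.2 the number of updates is at most $\ln4/\ln(1+\varepsilon^2/5)<7/\varepsilon^2$.

For $i<j$, the pair $z_i$ is fitted to a family containing $z_j$, so $\|w_i-w_j\|^2\le s_i-s_j$. Apply Lemma 3.3 with radii $\sqrt{s_j}$, and enlarge the resulting ball by $(\sqrt{1+\varepsilon}-1)\sqrt{s_0}\le\varepsilon\sqrt{s_0}/2$. The last claim was noted after Lemma 3.1. ∎

With aborting enabled, the method therefore stores $O(JKM\log(JK/\delta))$ examples.

**Lemma C.2 (Few violators).** The method aborts with probability at most $\delta/2$.

*Proof.* Fix a stage $j$ and a set $A$ of $g_j$ positions before $I_j$. Condition on the examples at all positions outside $A\cup I_j$. The remaining examples are uniformly arranged. Since $g_j\ge t_{j-1}/(4KM)$ and $|I_j|+g_j\le t_{j-1}$, any $m$ prescribed ones all land in $I_j$ with probability at most
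$$\left(\frac{|I_j|}{|I_j|+g_j}\right)^m\le e^{-m/(4KM)}. \tag{12}$$
An abort in stage $j$ implies one of the following events.

- At least $m$ examples of $I_j$ are farther than $\Delta_j$ from $x_1$. Take $A=\{2,\dots,g_j+1\}$, which lies within the first $h_j$ positions. The $m$ examples of $A\cup I_j$ farthest from $x_1$, with ties broken by a fixed order on $P$, then all lie in $I_j$.
- Some training block $A$ contains no point of $V=\{x:\|x-x_1\|\le\Delta_j,\ x\notin B(z)\}$, while $I_j$ contains at least $m$. Here $z$ is the pair at the start of that block, so the conditioning fixes $V$.

The bound (12) applies to the first event, and to the second for each of the $K$ blocks. The total over all stages is at most $J(K+1)e^{-m/(4KM)}\le\delta/2$. ∎

Every example of $I_j$, for $j\le J'$, is in $B(z_j)$ or in $S\subseteq B(z_0)$. If $J'<J$, all other examples are stored. If $J'=J$, it remains to control the first $t_J$ examples.

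**Lemma C.3 (The first examples).** Let $J'=J$.

(a) With probability at least $1-8M^{-J}/\varepsilon$, each of $x_1,\dots,x_{t_J}$ lies in $B(z_0)\cup B(z_1)$.

(b) Let $J=1$, and let $c$ be the output for `Center`. With probability at least $1-22/(\varepsilon^2M)$, each of $x_1,\dots,x_{t_1}$ lies in $B(z_1)$ or within distance $(1+\varepsilon)\rho_cr^\star$ of $c$.

*Proof.* Stored examples satisfy both conclusions, since $\hat s\le(1+\varepsilon)(r^\star)^2$. Fix $2\le i\le t_J$, and consider a modified run that skips position $i$ without reading it. If $x_i\notin S$ in the true run, then $x_i$ is none of the $y_j$ and caused no update, so the two runs end with the same $S$ and the same pairs. It therefore suffices to bound the probability that $x_i$ violates the conclusion in the modified run.

Condition on the examples at the positions in $\{1,\dots,t_1\}\setminus\{i\}$. This fixes $z_1,\dots,z_J$ and the multiset $S'$ stored by time $t_1$. The example $x_i$ is uniform among the remaining $n-t_1+1\ge n/2$ examples. Let $T$ consist of the remaining examples outside $B(z_1)$, and let $S^+=S'\cup T$. A violation requires $x_i\in T$, and in that case the modified run stores exactly $S^+\setminus\{x_i\}$.

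(a) Apply Lemma A.3 to $S^+\cup\{z_1,\dots,z_J\}$. At most $4/\varepsilon$ choices of $x_i$ give a violation. A union bound over $i$ gives $t_J\cdot8/(\varepsilon n)\le8M^{-J}/\varepsilon$.

(b) Let $(w^+,s^+)=\operatorname{fit}(S^+\cup\{z_1\})$. If $s^+=0$, then $T$ is empty, so assume $s^+>0$. By Lemma A.3, all but $4/\varepsilon$ choices of $x_i$ give $s_0\in[s^+/(1+\varepsilon),s^+]$. For these choices, $\Lambda:=\rho_c^2\hat s$ takes at most two values. Both are at least $s^+$, because $\rho_c^2>1+\varepsilon$.

Fix such a $\Lambda$, and run the loop of Section 4.2 on $S^+$ with this value. The feasible sets are nested, so consecutive projections $c,c'$ satisfy
$$\|c'-w_1\|^2-\|c-w_1\|^2\ge\|c'-c\|^2\ge(\sqrt{1+\varepsilon}-1)^2\Lambda\ge\varepsilon^2\Lambda/5.$$
The point $w^+$ is always feasible, and $\|w^+-w_1\|^2\le\Lambda$. So the loop selects at most $5/\varepsilon^2$ examples. The same argument with $w_0$ shows that the loop terminates on $S$.

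Removing an unselected example $x$ does not change this run, and $\ell_x(c)\le(1+\varepsilon)\Lambda$ at termination. Thus at most $4/\varepsilon+10/\varepsilon^2\le11/\varepsilon^2$ choices of $x_i$ give a violation. A union bound over $i$ finishes the proof. ∎

### C.2 Proof of Theorem 5.1

By Lemma C.2, it suffices to bound the remaining failure probability by $\delta/2$. In every case below, $J\le k^2$ and $M=O(\varepsilon^{-2}N)$, which gives the memory bound.

**`Ball`.** The output has radius at most $(\rho_k+\varepsilon/2)r^\star$ whenever $J'\le k-1$, by Lemma C.1.

If $N=n^{1/k}$, take $J=k$ and $M=\max\{2,n^{1/k}\}$. Then $t_k\le1$, so $J'\le k-1<J$ and every example is covered. Otherwise take $J=k-1$ and $M=\max\{2,(16/(\varepsilon\delta))^{1/J}\}$, and apply Lemma C.3(a) if $J'=J$.

**`Radius`.** The output is always at most $(\rho_k+2\varepsilon)r^\star$. If $N=n^{1/k}$, the first choice of parameters above covers $P$ with at most $k$ balls, so the output is at least $r^\star$.

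Otherwise let $J=k(k-1)/2$, $b=\lceil1/\varepsilon\rceil+1$ and $M=\max\{2,(4b^{k-1}/\delta)^{1/J}\}$. We use a small core-set, as in [3]. Draw $b$ independent examples from the weights $\mu$ of $\operatorname{fit}(P)$. Their expected empirical variance is $(1-1/b)(r^\star)^2$, and a variance is at most the squared enclosing radius. So we can fix $Q\subseteq P$, independently of the order, with $|Q|\le b$ and $r^\star\le\sqrt{1+\varepsilon}\,r(Q)$.

The set $Q$ meets the first $t_J$ positions with probability at most $bM^{-J}$. If $Q$ meets $k$ different segments, then it has $k-1$ distinct members whose positions are at most $t_1,\dots,t_{k-1}$ respectively. This has probability at most $b^{k-1}\prod_{l<k}(t_l/n)\le b^{k-1}M^{-J}$. The two probabilities sum to at most $\delta/2$.

Outside these events, $Q$ is covered by $B(z_0)$ and at most $k-1$ other balls of the chain. Lemma C.1 then gives
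$$r^\star\le\sqrt{1+\varepsilon}\,(\rho_k+\varepsilon/2)\sqrt{s_0}\le(\rho_k+2\varepsilon)\sqrt{s_0}.$$

**`Center`.** If $N=\sqrt n$, take $J=2$ and $M=\max\{2,\sqrt n\}$. Otherwise take $J=1$ and $M=44/(\varepsilon^2\delta)$. In both cases $J'\le1$, and $J'=0$ is solved exactly.

By the stopping rule of the loop and Lemma C.3(b), with probability at least $1-\delta/2$ every example is in $B(z_1)$ or within $(1+\varepsilon)\rho_cr^\star\le(\rho_c+2\varepsilon)r^\star$ of $c$. Consider an example $x\in B(z_1)$. If $s_0=0$, then $x=c$. Otherwise let $p=w_1+(x-w_1)/\sqrt{1+\varepsilon}$, so that $\|p-w_1\|^2\le s_1$ and $\|x-p\|\le\varepsilon r^\star/2$. For the final set $Q$ of the loop, both $\sqrt{\hat s}$ and $r(Q\cup\{p\})$ are at most $(1+\varepsilon/2)r^\star$. Lemma 4.1 gives
$$\|x-c\|\le\rho_c(1+\varepsilon/2)r^\star+\varepsilon r^\star/2\le(\rho_c+2\varepsilon)r^\star.\qquad∎$$

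## D Lower bound theory

Let $M=640k^5H$. If $n<16M^k$, then $H\ge c_kn^{1/k}$ and Theorem 6.1 holds. We therefore assume $n\ge16M^k$.

### D.1 The hard distributions

Take $p_1,\dots,p_{k+1},v\in\mathbb R^k$ from Lemma 3.4 applied with $k+1$. Fix $\eta>0$ with $\rho\sqrt{1+\eta}<\rho_{k+1}$, and let $d_0=\lceil2\eta^{-2}\ln(200kn)\rceil$. A *sign vector* is a uniform element of $\{\pm1/\sqrt{d_0}\}^{d_0}$. Draw independent sign vectors $\sigma=(\sigma_1,\dots,\sigma_k)$, and define the isometry
$$Uy=(y_1\sigma_1,\dots,y_k\sigma_k)\in\mathbb R^{kd_0}.$$

A *decoy of level $j$* is $Up_j$ with $\sigma_j,\dots,\sigma_k$ replaced by fresh sign vectors $\xi_j,\dots,\xi_k$. At level $k+1$ nothing is replaced. The distribution $\mathcal D_\sigma$ outputs a decoy of level $j$ with probability $\pi_j$, where
$$\pi_j=8M^{k+1-j}/n\quad(2\le j\le k+1),\qquad\pi_1=1-\sum_{j\ge2}\pi_j\ge\tfrac12 .$$
Note that $\pi_j/\pi_{j+1}\ge M$ for all $j\le k$.

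For $A\subseteq\{1,\dots,k\}$, the distribution $\mathcal D_{\sigma,A}$ outputs each $Up_j$ with $j\in A$ with probability $1/(kn)$. Otherwise it samples from $\mathcal D_\sigma$.

Consider the sequence $\omega$ of the levels of $n$ draws from $\mathcal D_\sigma$. Let $T_j$ be the first position with level above $j$, and let $n_j$ count the positions of level $j$ before $T_j$. Call $\omega$ *good* if level $k+1$ occurs and
$$n_j\ge u_j:=\frac{\pi_j}{40k\,\pi_{j+1}}\qquad\text{for }j=1,\dots,k.$$

To bound the probability of this event, extend $\omega$ to an infinite sequence. If $n_j<u_j$, then one of the first $\lceil u_j\rceil\le2u_j$ entries of level at least $j$ has level above $j$. This has probability at most $2u_j\cdot2\pi_{j+1}/\pi_j=1/(10k)$. So $\omega$ is good with probability at least $0.9-e^{-8}>1/2$.

The experiment $E_A$ is as follows. Draw $\sigma$, and draw $n$ examples from $\mathcal D_\sigma$ conditioned on $\omega$ being good. For each $j\in A$, choose uniformly one of the $n_j$ decoys of level $j$ before $T_j$, and *plant* $Up_j$ in its place. Then run the algorithm.

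### D.2 Properties of the experiments

**Lemma D.1 (Decoys fit in a small ball).** In $E_\emptyset$, we have $r^\star\le\sqrt{1+\eta}$ with probability at least $0.99$.

*Proof.* By (5), the squared distance from a decoy of level $j$ to $Uv$ is $1-2\sum_{i\ge j}p_{ji}v_i\langle\xi_i,\sigma_i\rangle$, and $2\sum_{i\ge j}|p_{ji}v_i|\le1$. By Hoeffding's inequality, all of the at most $kn$ inner products are at most $\eta$ in absolute value, except with probability $2kn\,e^{-d_0\eta^2/2}\le0.01$. ∎

**Lemma D.2 (Planting is not noticed).** The laws of (output, $\sigma$) in $E_\emptyset$ and $E_A$ are within total variation distance $1/(4k)$.

*Proof.* Plant the levels of $A$ one at a time, from largest to smallest, and consider the step that adds level $j$. Condition on $\omega$, the algorithm's random string, $\sigma_1,\dots,\sigma_{j-1}$, and the positions already planted. Those positions are all at least $T_j$.

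Let $Y$ be the state just before position $T_j$ when level $j$ is not planted. Let $\xi^1,\dots,\xi^{n_j}$ be the tuples of fresh sign vectors in the decoys of level $j$ before $T_j$. Without planting, $(\sigma_j,\dots,\sigma_k)$ is independent of $Y$. With planting, the state and $(\sigma_j,\dots,\sigma_k)$ have the joint law of $(Y,\xi^L)$ for a uniform $L$.

In both cases the rest of the stream is generated in the same way from $\sigma$ and fresh randomness. By Lemma A.4, this step changes the law by at most $\sqrt{H/n_j}\le\sqrt{40kH/M}=1/(4k^2)$. There are at most $k$ steps. ∎

**Lemma D.3 (Planting happens by chance).** If the algorithm fails with probability $\varphi$ in $E_A$, then
$$\delta\ge\frac\varphi8\prod_{j\in A}\frac{M^{-(k-j)}}{320k^2}.$$

*Proof.* Fix a good $\omega$ and a choice of planted positions. In $E_A$ this pattern has probability at most $2\Pr(\omega)\prod_{j\in A}u_j^{-1}$. Under i.i.d. sampling from $\mathcal D_{\sigma,A}$, the same pattern of decoy levels and planted points has probability
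$$\Pr(\omega)\left(1-\frac{|A|}{kn}\right)^{n-|A|}\prod_{j\in A}\frac1{kn\pi_j}\ \ge\ \frac{\Pr(\omega)}4\prod_{j\in A}\frac1{kn\pi_j}.$$
The ratio of the second probability to the first is at least $\frac18\prod_{j\in A}(40k^2n\pi_{j+1})^{-1}$, and $n\pi_{j+1}=8M^{k-j}$. Given the pattern, $\sigma$ and the stream have the same law in both settings. Under i.i.d. sampling the algorithm fails with probability at most $\delta$ for each $\sigma$, which gives the claim. ∎

### D.3 Proof of Theorem 6.1

In $E_\emptyset$ the algorithm fails with probability at most $2\delta$. By Lemma D.1, with probability at least $0.98$ it succeeds and $\rho r^\star<\rho_{k+1}$.

**`Ball`.** On this event the output contains $Up_{k+1}$ and has radius below $\rho_{k+1}$. By Lemma 3.4 it misses some $Up_j$ with $j\le k$. So there is a fixed $j$ for which it misses $Up_j$ with probability at least $3/(4k)$.

By Lemma D.2, the output misses $Up_j$ with probability at least $1/(2k)$ in $E_{\{j\}}$. There $Up_j$ is an example, so this is a failure. Lemma D.3 gives
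$$\delta\ge\frac{M^{-(k-1)}}{5120k^3}. \tag{13}$$

**`Radius`.** In $E_\emptyset$ the output is below $\rho_{k+1}$ with probability at least $3/4$. By Lemma D.2, it is so with probability at least $1/2$ in $E_{\{1,\dots,k\}}$. There the stream contains all of $Up_1,\dots,Up_{k+1}$, so $r^\star\ge\rho_{k+1}$ and this is a failure. Lemma D.3 gives
$$\delta\ge\frac{M^{-k(k-1)/2}}{16\,(320k^2)^k}. \tag{14}$$

For $k\ge2$, substituting $M=640k^5H$ in (13) and (14) gives the stated bounds. For $k=1$, both read $\delta\ge1/5120$, which contradicts $\delta\le10^{-4}$. In that case we must have $n<16M$, that is, $H\ge c_1n$.

**`Center`.** Take $k=1$, and choose $\eta$ so that $\rho':=\rho\sqrt{1+\eta}<\rho_c$. Take $\kappa,\tau,D,R$ from Lemma A.2 such that (7) fails at $\rho'$, and let $a=\kappa+1/\sqrt2$. We add one coordinate and use the following points.

- The decoys of level 1 are $(-\xi_1/\sqrt2,0)$.
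- The planted point is $p=(-\sigma_1/\sqrt2,0)$.
- An example of level 2 is $(a\sigma_1,\pm\tau)$, with a fresh uniform sign.

The proofs of Lemmas D.2 and D.3 apply unchanged. Lemma D.1 also holds, because the squared distances to $(\sigma_1/\sqrt2,0)$ are $1+\langle\xi_1,\sigma_1\rangle$ at level 1 and $\kappa^2+\tau^2=1$ at level 2.

In $E_\emptyset$, both points of level 2 occur except with probability at most $4e^{-4}$. So with probability at least $3/4$ the output $c$ is within $\rho'$ of both. Averaging the two squared distances gives $\|c-(a\sigma_1,0)\|^2\le\rho'^2-\tau^2$. Since $\|p-(a\sigma_1,0)\|=D$ and (7) fails at $\rho'$,
$$\|c-p\|\ge D-\sqrt{\rho'^2-\tau^2}>\rho'R\ge\rho R .$$
By Lemma D.2, $\|c-p\|>\rho R$ with probability at least $1/2$ in $E_{\{1\}}$.

In $E_{\{1\}}$, every example is within distance $R$ of $((R-1/\sqrt2)\sigma_1,0)$. For $p$ and the decoys of level 1 this follows from the triangle inequality. At level 2 it follows from $(D-R)^2+\tau^2=R^2$. Thus $r^\star\le R$, and the algorithm fails with probability at least $1/2$. Lemma D.3 again gives the contradiction $\delta\ge1/5120$, so $H\ge c_1n$. ∎
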